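# Universal pooling designs: modularity is free on average

Claude

*Autonomous unpublished manuscript*

A pooling design is modular if a batch of its specimens can be screened alone or superposed with other batches. We ask how many pools this flexibility costs when tests are Boolean and noiseless. We construct one random design, with $t$ pools and $n=2^{o(t)}$ specimens, that does not depend on the batch or on the number of positives. With high probability, it identifies any fixed set of $d$ positives among any $N$ consecutive specimens, provided that
$$\max\{d\log_2(N/d),\ d\log_2 d/\ln 2\}\le(1-\epsilon)t .$$
For $d\sim N^\theta$ with $0<\theta<1$, and for $d=N^{o(1)}$, this is the threshold of the best design built for that batch alone. The decoder is exhaustive. Two variants decode in time polynomial in $t$. One matches the best known leading constant for average-disjunct matrices, and the other is optimal for batches of superpolynomial size. We also prove that modularity can cost an unbounded factor if the design must be well balanced, or if its batches must be disjunct in the worst case.

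group testing | modular designs | average disjunctness | universal coding | lower bounds

## Significance

Pools are built once and used many times, on batches of different sizes and with different numbers of positives. The known optimal designs must be tuned to both quantities in advance. We show that, asymptotically and with a small probability of error, no tuning is needed. Our lower bounds show that this requires giving up both balance and worst-case guarantees.

## Introduction

In non-adaptive group testing, $n$ specimens are distributed among $t$ pools. A pool tests positive exactly when it contains a positive specimen. The *naive decoder* reports every specimen all of whose pools are positive. A design is *$d$-disjunct* if this decoder is correct for every set of $d$ positives. It is *$(\delta,d)$-average-disjunct* if the decoder is correct for all but a $\delta$-fraction of these sets. We write $\log$ for $\log_2$.

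Erlich et al. [7] listed properties that make a design useful in the laboratory, among them good average performance, balance, and *modularity*. In a modular design, contiguous batches of columns are good designs themselves, and smaller batches tolerate more positives. An experimenter who does not know the prevalence can then superpose more and more plates until the pools are fully used. Erlich et al. built modular designs from linear codes. We ask how far their idea can be taken: can each batch be as good as a design made for that batch alone?

The benchmark is known. For a random set of $d$ positives among $N$ specimens, put
$$t^*(d,N)=\max\{d\log(N/d),\ d\log d/\ln 2\}.$$
Coja-Oghlan et al. [3, 4] proved that $(1+o(1))t^*$ pools are necessary and sufficient when $d\sim N^\theta$ with $0<\theta<1$. When $d=N^{o(1)}$, necessity is the counting bound. For the naive decoder and large $d$, the best known bound is $(1+o(1))\,d\log N/\ln2$ pools. It is attained by random designs [10] and, for suitable parameters, by Reed-Solomon designs [16]. All of these constructions are tuned to $d$ and $N$.

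Here we show that each of these two benchmarks can be met at all batch sizes at once. We then identify two requirements that make this impossible. Formal statements and proofs are in the Appendix.

## Challenges and Results

**The weight problem.** A pool carries a full bit only if it is positive half of the time. The tuned designs arrange this by placing each specimen in about $t\ln2/d$ pools. A large batch with few positives therefore needs heavy columns, while a small batch with many positives needs light ones. In a modular design, these are the same columns.

**Dyadic pooling designs.** We let nearby specimens share most of their pools. Place the specimens, after a random cyclic shift, at the leaves of a binary tree. Transfer each specimen to about $\log t$ random pools. For each internal node, transfer the mixture of all specimens below it to a bounded number of random pools. All levels of the tree use the same $t$ pools.

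A positive at distance $g$ from the previous positive shares all but about $\log g$ of its ancestors with it. Its effective weight is therefore small where positives are dense and large where they are sparse.

**The cost of a set of positives.** For $S=\{x_1<\dots<x_d\}$, let $g_1=n$ and $g_i=x_i-x_{i-1}$ for $i\ge2$. Our main result, Theorem 1, gives a dyadic design that recovers every fixed $S$ satisfying
$$\sum_{i=1}^d\max\Big\{\log g_i,\ \frac{\log t}{\ln 2}\Big\}\le(1-\epsilon)t \tag{1}$$
with probability $1-o(1)$. The decoder is told nothing about $S$. It searches exhaustively for the explanation of the outcomes that uses the fewest transfers.

Thus each positive costs as many pools as there are bits in its distance to the previous one, subject to a floor. This is an analogue for group testing of encoding the gaps by a universal code for the integers [6].

Suppose that $\log n=o(t)$. If $S$ lies among $N$ consecutive specimens, then [1] holds, up to $o(t)$, whenever $t^*(d,N)\le(1-\epsilon)t$. A bounded number of batches with different sizes and prevalences may also be superposed, and their costs add (Theorem 2).

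**Related designs.** Testing the nodes of a binary tree is the basis of the fast decoders of Cheraghchi and Nakos [2] and Price and Scarlett [15]. Wang, Gabrys and Guruswami [17] refined this approach to match the naive decoder's constant. Those designs are tuned to $d$ and $N$. Hashing dyadic prefixes is also used in range filters [12]. The non-adaptive designs of [11] handle unequal prevalences, but are given the prevalences in advance. Our contribution is that superposing all levels, at the right rate per level, removes the tuning and keeps the optimal constant. The analysis follows [3] in treating small and large changes to $S$ separately.

## Average disjunctness and fast decoding

The simplest dyadic design makes exactly one transfer per internal node. For this design, the naive decoder recovers every fixed $S$ satisfying
$$\sum_{i=1}^d\log(t\,g_i)\le(1-\epsilon)\,t\ln2 \tag{2}$$
with probability $1-o(1)$, and it inspects $O(t)$ transfers in expectation. When $\log n=o(t)$, we deduce that a single matrix has the following property. At every dyadic size $N\ge t$, almost every batch is $(o(1),d)$-average-disjunct for $d=\lfloor(1-\epsilon)t\ln2/\log N\rfloor$.

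A third design meets the counting bound for batches of size $t^{\omega(1)}$ and decodes in time polynomial in $t$ (Theorem 3). It combines the tree with the design of [4], in the manner of the concatenated schemes of [1, 13].

## Limits of modularity

**Well-balanced designs.** Dyadic designs are unbalanced, since some pools contain entire batches. The definition of modularity in [7] requires every pool to contain essentially the same fraction of every batch. Theorem 4 shows the price of this requirement. Consider two batches of sizes $N\ge t^2$ and $N^k$ in such a design. Whatever the decoder, one of them yields only $O(\log^2k/k)$ bits per pool. This applies in particular to the designs from linear codes in [7].

**Worst-case disjunctness.** A dedicated $d$-disjunct design needs $O(d^2\log N)$ pools [14]. For large $N$, it needs $\Omega(d^2\log N/\log d)$ pools [5, 8]. Designs that tolerate more positives when these are clustered are studied in [9].

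Theorem 5 shows that lower bounds of the type in [5, 8] add up over batch sizes, even without balance. Consequently, if $\log n\ge t/\log t$, every matrix has a batch size at which most batches fail a guarantee that a dedicated design provides with $O(t/\log\log t)$ pools.

**What remains open.** We do not know whether [1] can be achieved with a polynomial-time decoder. Our fixed matrices serve almost every batch of each size, rather than every batch. The worst-case overhead is located only between $\log\log t$ and $\log t$. All results are asymptotic and ignore dilution and noise.

## Appendix

**Notation and definitions.** Fix $0<\epsilon<1$ and put $\eta=\epsilon/3$. We take $t\to\infty$. Constants may depend on $\epsilon$, and all estimates are uniform in $n$ and $S$. We write $H$ for the binary entropy in bits and $y^+=\max\{y,0\}$.

The specimens are $0,\dots,n-1$, where $n=2^J$. A *dyadic batch* is an interval $\{a2^j,\dots,(a+1)2^j-1\}$. We identify a column with its set of pools and write $Y(S)$ for the union of the columns of $S$. We assume $d=|S|\ge1$.

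Take the complete binary tree with leaves at level $0$ and root at level $J$. Specimen $x$ is placed at leaf $(x+\xi)\bmod n$. The shift $\xi$ is uniformly random unless stated otherwise. Let $T(S)$ consist of the leaves of $S$ and all their ancestors. The *stem* $(x,h)$ is the path from the leaf of $x$ up to level $h$.

**Definition 1** (Dyadic design). *Let $f$ be a positive nondecreasing function. Put $W(h)=\lceil f(h)\rceil$ and $W(-1)=0$. In the dyadic design with profile $f$, each node at level $h$ makes $W(h)-W(h-1)$ transfers. Each transfer goes to an independent, uniformly random pool. A specimen belongs to every pool that receives a transfer from its leaf or from one of its ancestors.*

Thus a stem $(x,h)$ makes $W(h)$ transfers. We use the two profiles
$$f_{\rm opt}(h)=(1+\eta)\max\{h\ln2,\ \log t\},\qquad f_{\rm naive}(h)=h+\log t .$$

**Definition 2** (Load). *The load $B(S)$ is the number of transfers made by $T(S)$. The set $S$ is light if $B(S)\le(1-\eta)t\ln2$. Given the set $Y$ of positive pools, the minimum-load decoder returns a set $S'$ of least load with $Y(S')=Y$.*

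Call $R\subseteq T(S)$ *closed* if it contains, with each of its nodes, all descendants of that node in $T(S)$. A closed set is a disjoint union of stems. To see this, go through its leaves in order, and give each leaf those of its ancestors in $R$ that are still unassigned.

Both profiles satisfy $W(h)\ge\max\{h\ln2,\log t\}$. Hence a light set satisfies
$$d\le t/\log t,\qquad J\le t,\qquad |T(S)|\le2t. \tag{3}$$

We use the following consequence of McDiarmid's inequality. If $b\le t$ transfers are made, the number $Z$ of pools they miss satisfies
$$\Pr\big[\,|Z-te^{-b/t}|>s+1\,\big]\le2e^{-2s^2/t}. \tag{4}$$
In particular, there is a constant $\pi<1/2$ such that a light set has $|Y(S)|\le\pi t$ with probability $1-e^{-\Omega(t)}$.

**Gaps and stems.** Put $h_1=J$. For $i\ge2$, let $h_i$ be the highest level at which the paths of $x_{i-1}$ and $x_i$ to the root differ. By induction on $d$, the stems $(x_i,h_i)$ cover $T(S)$.

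**Lemma 1.** *(a) With a random shift, $\mathbb E\sum_i(h_i-\log g_i)^+\le2d$.*

*(b) If $\xi=0$ and $S$ lies in a dyadic batch of size $N$, then $\sum_{i\ge2}(h_i-\log(N/d))^+\le2d$.*

*Proof.* In (a), the first term is zero. For $i\ge2$, the event $h_i\ge j$ requires a boundary between level-$j$ nodes to fall in the $i$th gap. Hence $\Pr[h_i\ge\log g_i+s]\le2^{-s}$ for all $s\ge0$.

In (b), at most $N/2^j$ indices $i\ge2$ have $h_i\ge j$. Hence at most $d2^{-s}$ of them have $h_i\ge\log(N/d)+s$.

Integrating over $s\ge0$ proves both claims. □

**The naive decoder.** In the next two propositions the shift is fixed, and probabilities refer to the transfers.

**Proposition 1.** *There is $c>0$ such that, with profile $f_{\rm naive}$ and large $t$, the naive decoder fails on a light set $S$ with probability at most $d\,t^{-1-c}$. It can be implemented, with the same error bound, so that it inspects $O(t)$ transfers in expectation.*

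*Proof.* Condition on the transfers of $T(S)$, and suppose that $|Y(S)|\le\pi t$. For $y\notin S$, let $h$ be the highest level at which the path from $y$ to the root lies outside $T(S)$. The sibling of that node is in $T(S)$, so at most $d2^h$ specimens have a given value of $h$. The transfers of the stem $(y,h)$ are independent of the conditioning. The expected number of false positives is therefore at most
$$\sum_{h\ge0}d\,2^h\pi^{h+\log t}=\frac dt\cdot\frac{(2\pi)^{\log t}}{1-2\pi}.$$
This proves the error bound.

To implement the decoder, give up if $|Y|>\pi t$. Otherwise descend from the root, and abandon a node at its first transfer to a negative pool. At most $|T(S)|$ subtrees hang off $T(S)$. In each of them, the expected number of nodes reached is at most $\sum_k(2\pi)^k$, and each such node needs $O(1)$ inspections in expectation. The nodes of $T(S)$ need $B(S)\le t$ inspections in total. □

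**The minimum-load decoder.** In this section the profile is $f_{\rm opt}$ and $S$ is light. Put $\sigma=(1+\eta/2)/(1+\eta)<1$, so that
$$\sigma W(h)\ge(1+\eta/2)\max\{h\ln2,\log t\}. \tag{5}$$
A competing set $S'$ *removes* the closed set $R=T(S)\setminus T(S')$ and *adds* the set $A=T(S')\setminus T(S)$. We first count the possibilities for each.

**Lemma 2.** *There are at most $(3\log t)^{t/\log t}=e^{o(t)}$ closed sets. At most $4^a$ of them make exactly $a$ transfers.*

*Proof.* Fix a partition of $T(S)$ into $d$ stems. A closed set meets each stem in an initial segment. By the arithmetic-geometric mean inequality and (3), the number of closed sets is at most
$$\big((|T(S)|+d)/d\big)^d\le(3t/d)^d\le(3\log t)^{t/\log t}.$$
A closed set with $a$ transfers is a union of at most $a/\log t$ stems. There are $d(J+1)<t^2$ stems in $T(S)$, which gives at most $(t^2)^{a/\log t}=4^a$ choices. □

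**Lemma 3.** *Let $\log t\le a\le t$. For large $t$, the number of added sets that make at most $a$ transfers is at most $\min\{6^a,\ e^{\sigma a+o(t)}\}$.*

*Proof.* The set $A$ is determined by its $r\le a/\log t$ leaves. Insert these into $T(S)$ one at a time. Each new leaf $y$ contributes a stem $(y,h)$ whose top node has a sibling that is already present. Choose an earlier leaf below that sibling, and call it the anchor of $y$. Given the anchor and $h$, there are $2^h$ possibilities for $y$.

Joining each new leaf to its anchor gives a forest with $d$ roots and $r$ other vertices. Order the children of each vertex. The shape of the forest is then determined by its $d+r$ out-degrees in breadth-first order. These sum to $r$, so there are at most $\binom{d+2r}{r}$ shapes.

The values $W(h)$ of the new stems sum to at most $a$. The number of added sets is therefore at most
$$e^{\sigma a}\sum_{r\le a/\log t}\binom{d+2r}{r}\Big(\sum_{h\ge0}2^he^{-\sigma W(h)}\Big)^r .$$
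By (5), the inner sum is at most $\sum_h\exp(-\tfrac\eta2\max\{h\ln2,\log t\})$, which is less than $1$ for large $t$.

Since $d+2r\le3t/\log t$, the sum of the binomial coefficients is $e^{o(t)}$. It is also at most $\sum_{r\le a/\log t}t^r\le2\cdot2^a$. Finally, $2(2e)^a\le6^a$ for large $t$. □

**Proposition 2.** *There is $c>0$ such that, with profile $f_{\rm opt}$ and large $t$, the minimum-load decoder fails on a light set $S$ with probability at most $d\,t^{-1-c}$.*

*Proof.* Choose $\gamma\in(0,1/2)$ with $1-H(\gamma)=\sigma$. Say that a stem in $T(S)$ *owns* a pool if it makes a transfer to that pool and the rest of $T(S)$ does not. Consider three events, which depend only on the transfers of $T(S)$.

- (E1) $|Y(S)|\le t/2$.
- (E2) Every stem $(x,h)$ with $x\in S$ owns at least $\gamma W(h)$ pools.
- (E3) For every closed $R$, making $a$ transfers say, the number of pools missed by $T(S)\setminus R$ is within $t/(\log t)^{1/3}$ of $te^{-(B(S)-a)/t}$.

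By (4) and Lemma 2, (E1) and (E3) both hold except with probability $\exp(-\Omega(t/(\log t)^{2/3}))$.

For (E2), fix a stem. Reveal all other transfers of $T(S)$ first, and then those of the stem one by one. Call a transfer of the stem a success if it hits an empty pool, or if more than $t/2$ pools are already occupied. Each transfer is a success with conditional probability at least $1/2$. On (E1), the number of successes equals the number of pools owned.

Thus the probability that (E1) holds and the stem owns fewer than $\gamma W(h)$ pools is at most
$$\Pr[\mathrm{Bin}(W(h),1/2)\le\gamma W(h)]\le2^{-\sigma W(h)}.$$
By (5), the sum over all stems is $O(d\,t^{-1-\eta/2}\log t)$.

Now condition on transfers of $T(S)$ that satisfy all three events. The decoder can fail only if some $S'\ne S$ has $Y(S')=Y(S)$ and $B(S')\le B(S)$. Let $R$ and $A$ be the sets that $S'$ removes and adds, and let $R$ make $a$ transfers. Then $A$ makes at most $a$ transfers. A proper superset of $S$ has larger load than $S$, so $R$ contains a leaf and $a\ge\log t$.

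Let $u$ be the number of pools hit by $R$ but not by $T(S)\setminus R$, and let $z$ be the number of negative pools. The transfers of $A$ are independent of the conditioning. They must hit all of the former pools and none of the latter. We bound the probability of this in two cases. Define $\alpha$ by $\alpha^\gamma=1/96$.

*Case $a\le\alpha t$.* Partition $R$ into stems. These own disjoint sets of pools, so (E2) gives $u\ge\gamma a$. The probability that at most $a$ transfers hit $u$ prescribed pools is at most $(a/t)^u\le96^{-a}$. By Lemmas 2 and 3, this case contributes at most
$$\sum_{a\ge\log t}4^a\,6^a\,96^{-a}=O(t^{-2}).$$

*Case $a>\alpha t$.* Consider the $u+z$ pools missed by $T(S)\setminus R$. By symmetry, each $u$-element subset of them is equally likely to be exactly the subset hit by $A$. The probability is therefore at most $1/\binom{u+z}{u}$.

By (E1), $u\le t/2\le z$. For $0\le p\le1/2$ we have $-p\ln p\ge-(1-p)\ln(1-p)$, because the difference is concave and vanishes at both endpoints. Taking $p=u/(u+z)$ gives
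$$\begin{aligned}\ln\binom{u+z}{u}&\ge u\ln\frac{u+z}{u}+z\ln\frac{u+z}{z}-\ln(t+1)\\&\ge2z\ln\frac{u+z}{z}-o(t)\ \ge\ t\ln\frac{u+z}{z}-o(t).\end{aligned}$$
Applying (E3) to $R$ and to the empty set shows that $\ln((u+z)/z)=a/t+o(1)$. The probability is thus at most $e^{-a+o(t)}$. By Lemmas 2 and 3, this case contributes at most $e^{-(1-\sigma)\alpha t+o(t)}$.

Adding the error terms completes the proof. □

Propositions 1 and 2 give the main result.

**Theorem 1.** *Let $S$ be any fixed set of specimens. The following hold with probability $1-o(1)$ over the design.*

*(a) If $S$ satisfies (1), the minimum-load decoder recovers $S$ from the dyadic design with profile $f_{\rm opt}$.*

*(b) If $S$ satisfies (2), the naive decoder recovers $S$ from the dyadic design with profile $f_{\rm naive}$.*

*Both statements remain true if $o(t)$ is added to the right-hand sides of (1) and (2).*

*Proof.* Either hypothesis gives $d=O(t/\log t)$. Both profiles satisfy
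$$W(h)\le f(y)+2(h-y)^++1\qquad(y\ge0). \tag{6}$$
By Lemma 1(a) and Markov's inequality, with probability $1-o(1)$ over the shift,
$$B(S)\le\sum_iW(h_i)\le\sum_if(\log g_i)+o(t)\le(1+\eta)(1-\epsilon)t\ln2+o(t).$$
Since $(1+\eta)(1-\epsilon)\le1-2\eta$, the set $S$ is then light, and the propositions apply. □

**Modularity on average.** Write $t_{\rm opt}(d,N)=t^*(d,N)$ and $t_{\rm naive}(d,N)=d\log N/\ln2$. In the next theorem, $\tau$ is either of these functions, and it is used with the corresponding profile and decoder.

**Theorem 2.** *Suppose that $\log n=o(t)$.*

*(a) Take a bounded number of disjoint intervals of specimens, of sizes $N_s$. Let $S$ be a fixed subset of their union with $d_s\ge1$ members in the $s$th interval. If $\sum_s\tau(d_s,N_s)\le(1-\epsilon)t$, then $S$ is recovered with probability $1-o(1)$.*

*(b) Let $d(N)$ be the largest $d\le N$ with $\tau(d,N)\le(1-\epsilon)t$. There are $\delta=t^{-\Omega(1)}$ and a single $t\times n$ matrix with the following property. For every power of two $N$ with $t\le N\le n$, in all but a $\delta$-fraction of the dyadic batches of size $N$, all but a $\delta$-fraction of the sets of $d(N)$ positives are recovered. In the naive case, these batches are $(\delta,d(N))$-average-disjunct.*

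*Proof.* (a) The hypothesis gives $d_s=o(t)$, and hence $d_s\log(t/d_s)=o(t)$. The first positive of each interval contributes $o(t)$ to (1) or (2). The other gaps in the $s$th interval sum to at most $N_s$, and
$$\log g\le\log(N_s/d_s)+gd_s/N_s .$$
The interval therefore contributes at most $t^*(d_s,N_s)+o(t)$ to (1), and at most $d_s\log N_s+o(t)$ to (2). Now apply Theorem 1.

(b) Take $\xi=0$. By Lemma 1(b) and (6), a set of $d=d(N)$ positives in a dyadic batch of size $N$ has load at most
$$f(J)+d\,f(\log(N/d))+5d\le(1+\eta)\,\tau(d,N)\ln2+o(t).$$
Every such set is therefore light.

Let $p_N$ be the fraction of these sets, over all batches of size $N$, on which the decoder fails. The propositions give $\mathbb E\,p_N\le d(N)\,t^{-1-c}$. We have $d(N)\le t$ and $d(N)\log(N/t)\le t$, and there are at most $t$ batch sizes. Hence $\sum_Nd(N)=O(t\log t)$, and some matrix has $\sum_Np_N=O(t^{-c}\log t)$. Markov's inequality gives the claim with $\delta=t^{-c/3}$. □

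**Polynomial-time decoding at the counting bound.** We use the following result of [4]. Fix $0<\theta<1$ and $\epsilon'>0$, and let $k\sim U^\theta$. There is a random design on $U$ items with at most $(1+\epsilon')t^*(k,U)$ pools, together with an algorithm polynomial in $U$, that recovers a uniformly random $k$-element set with probability $1-o(1)$.

**Theorem 3.** *Let $C=\lceil6/\epsilon\rceil$. There are a random $t\times n$ design and a decoder that recover every fixed $S$ with*
$$\sum_i(\log g_i+C\log t)\le(1-\epsilon)t+o(t)$$
*with probability $1-o(1)$. Given random access to the description of the design, the decoder runs in time $t^{O(C)}$. If $\log n=o(t)$, this covers every set of $d$ positives among $N=t^{\omega(1)}$ consecutive specimens with $t^*(d,N)\le(1-\epsilon)t$.*

*Proof.* Put $k=\lfloor t/(C\log t)\rfloor$, $U=k^C$ and $\ell=\lfloor(C-5)\log t\rfloor$. Then $2^\ell\le U/t^4$ for large $t$. Also $t^*(k,U)\le(1-1/C)t$, so the design of [4] on $U$ items fits in $t$ pools. We call it the inner design.

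Give every node whose level is a multiple of $\ell$ an independent uniform label in $\{1,\dots,U\}$. The column of a specimen is the union of the inner columns of the labels on its path to the root.

By Lemma 1(a), with probability $1-o(1)$ the number of labelled nodes in $T(S)$ is at most
$$\sum_i(h_i+\ell)/\ell\le(1-\epsilon+o(1))\,t/\ell\le k.$$

For each $j=0,\dots,k$, the decoder adds the inner columns of $j$ random labels to $Y$ and runs the inner algorithm within its time bound. It keeps the output if that has at most $k$ elements. For the right value of $j$, the input comes from $k$ independent uniform labels, which are distinct with probability $1-o(1)$. So, with probability $1-o(1)$, the union $\mathcal L$ of the outputs contains every label of $T(S)$. Moreover, $|\mathcal L|\le t^2$, and $\mathcal L$ is independent of the labels outside $T(S)$.

The decoder now descends through the labelled levels, keeps the nodes whose labels lie in $\mathcal L$, and returns the surviving leaves. At most $t2^\ell$ nodes lie on the top labelled level or one labelled level below a labelled node of $T(S)$. The probability that any of these outside $T(S)$ is kept is at most $t2^\ell\cdot t^2/U\le1/t$.

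For the last assertion, $N=t^{\omega(1)}$ and $t^*(d,N)\le t$ give $d\log t=o(t)$. The gaps are then bounded as in Theorem 2(a). □

**A lower bound for well-balanced designs.** In a modularly disjunct matrix of [7], every row has weight $\rho N$ or $\rho N+1$ in each batch of size $N$, with the same $\rho$ at every level. The next theorem needs a weaker assumption.

**Theorem 4.** *Consider two batches of sizes $N_1\ge t^2$ and $N_2=N_1^k$, where $k\ge2$. Suppose that every pool contains between a $\rho$-fraction and a $2\rho$-fraction of each batch. Suppose also that, for $s=1,2$, some decoder identifies a uniformly random set of $d_s$ positives in batch $s$ with probability at least $1/2$, where $1\le d_s\le N_s/2$. Then*
$$\min_s\ \log\binom{N_s}{d_s}=O\Big(t\,\frac{\log^2k}{k}\Big).$$

*Proof.* Put $I_s=\log\binom{N_s}{d_s}$ and $\beta_s=I_s/(4t)$. By Fano's inequality, the outcomes have entropy at least $I_s/2-1\ge I_s/4$. Some pool therefore has outcome entropy at least $\beta_s$, and both outcomes of that pool have probability $\Omega(\beta_s/\log(2/\beta_s))$.

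It also follows that $d_s\le I_s\le4t$. Since $N_s\ge t^2$, we get $d_s=\Theta(\beta_st/\log N_s)$.

In the second batch, a pool is positive with probability at most $2\rho d_2$. In the first, a pool is negative with probability at most $e^{-\rho d_1}$. Hence
$$\rho=\Omega\Big(\frac{\log N_2}{t\log(2/\beta_2)}\Big),\qquad\rho=O\Big(\frac{\log(2/\beta_1)\log N_1}{\beta_1t}\Big).$$
With $\beta=\min\{\beta_1,\beta_2\}$, these bounds give $\beta k=O(\log^2(2/\beta))$. Either $\beta\le1/k$ or $\log(2/\beta)\le\log(2k)$, and the theorem follows in both cases. □

**A lower bound for worst-case modularity.** We combine the private-subset argument of [8] with the observation that a pool of a given density is useful at only a few scales.

**Theorem 5.** *Let $n\ge N_1>\dots>N_L\ge(et)^2$ be powers of two. Let $d_i$ be integers with $d_1\ge2$, $d_{i+1}\ge2d_i$ and $d_L<N_L$. Suppose that, in a $t\times n$ matrix, at least half of the dyadic batches of size $N_i$ are $d_i$-disjunct, for every $i$. Then*
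$$\sum_{i=1}^L\frac{d_i^2\ln N_i}{\ln(et/\ln N_i)}\le160\,t .$$

*Proof.* For each column $x$, choose at most $\lceil d_i/2\rceil$ other columns in its batch of size $N_L$ so as to cover as much of $x$ as possible. Let $x^{(i)}$ be the uncovered part of $x$, and let $w_i$ be the mean of $|x^{(i)}|$ over all columns.

We first bound $w_i$ from above. Suppose that a pool of $x$ contains a $\rho$-fraction of this batch. Independent random choices of the other columns all miss the pool with probability at most
$$e^{-(\rho-1/N_L)d_i/2}\le\sqrt e\,e^{-\rho d_i/2}.$$
Thus $w_i\le\sqrt e\sum_{\rm pools}\mathbb E\,[\rho e^{-\rho d_i/2}]$, where the expectation is over the batches of size $N_L$.

We have $ye^{-y/2}\le2\int_{y/2}^ye^{-v/2}\,dv$, and the intervals $(\rho d_i/2,\rho d_i)$ are disjoint. Hence $\sum_i\rho d_ie^{-\rho d_i/2}\le4$, and
$$\sum_id_iw_i\le4\sqrt e\,t. \tag{7}$$

For the lower bound, take a $d_i$-disjunct batch of size $N_i$. Cut each $x^{(i)}$ into $\lfloor d_i/2\rfloor$ pieces of size at most $3|x^{(i)}|/d_i+1$. One piece lies in no other column of the batch, since otherwise at most $d_i$ columns would cover $x$. Choose one such piece for each $x$. These $N_i$ pieces are distinct and nonempty.

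Let $\kappa$ be their mean size. Subadditivity and concavity of entropy give
$$\ln N_i\le\kappa\ln(et/\kappa).$$
Since $N_i\ge(et)^2$, this forces $\kappa\ge2$. Writing $\Lambda=\ln(et/\kappa)$, it also gives $\Lambda\le\ln(et/\ln N_i)+\ln\Lambda$. As $\ln\Lambda\le\Lambda/2$, we obtain
$$\kappa\ge\frac{\ln N_i}{2\ln(et/\ln N_i)}.$$

The mean of $|x^{(i)}|$ in this batch is at least $d_i(\kappa-1)/3\ge d_i\kappa/6$. At least half of the batches are $d_i$-disjunct, so
$$w_i\ge\frac{d_i\ln N_i}{24\ln(et/\ln N_i)}.$$
Substituting in (7) proves the theorem, because $96\sqrt e<160$. □

**Corollary 1.** *Let $\log n\ge t/\log t$ with $t$ large. For every $t\times n$ matrix there are $N$ and $d$, with $d^2\log N=O(t/\log\log t)$, such that more than half of the dyadic batches of size $N$ are not $d$-disjunct.*

*Proof.* Let $J_0$ be the largest power of $4$ that is at most $t/\log t$. For $1\le i\le(\log t)/4$ and a constant $K$, put
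$$\log N_i=J_0/4^i,\qquad d_i=2^i\Big\lceil K\sqrt{t/(J_0\ln\ln t)}\Big\rceil .$$
Then $d_i^2\log N_i=\Theta(K^2t/\ln\ln t)$ and $\ln(et/\ln N_i)=O(i+\ln\ln t)$. Since $\sum_i1/(i+\ln\ln t)=\Omega(\ln\ln t)$, the sum in Theorem 5 is $\Omega(K^2t)$. For a large enough $K$, its disjunctness hypothesis must fail at some level. □

In the other direction, an overhead of $O(\log t)$ suffices. Reserve $\lfloor t/\log t\rfloor$ pools for each power of two $d$ with $2\le d\le t$. In them, place the largest $d$-disjunct design of [14] whose number of columns is a power of two, and repeat it periodically. Every dyadic batch of size $N$ is then $d$-disjunct whenever $d<N$ and $d^2\log N$ is at most a sufficiently small constant times $t/\log t$.
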